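\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\fdr}{\mathrm{FDR}}
\let\hat\widehat

\title{FDR Control for Conformal Selection by Comparing Two Realizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal selection turns the output of a prediction model into a shortlist of candidates whose unseen outcomes are likely to be large. Jin and Cand\`es proved that it controls the false discovery rate in finite samples. We give a short, self-contained proof of their theorem at full strength, allowing randomized p-values, tied scores and random thresholds. After the usual conditioning on an unordered set of scores, we compare two realizations in which the same candidate is wrongly selected. One chain of inequalities shows that whenever this error occurs, the selection cutoff is at least the conditional probability of the error, and the theorem follows. The proof uses no positive regression dependence, no martingale, and no rerun of the procedure on modified p-values. It applies unchanged to exchangeable data.
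\end{abstract}

\section{Introduction}

A laboratory that can test only a few compounds, or an employer who can interview only a few applicants, may let a fitted model draw up the shortlist. It then matters how much of the list is wasted on poor candidates.

Formally, we observe calibration pairs $\{(X_i,Y_i)\}_{i=1}^n$, test covariates $\{X_{n+j}\}_{j=1}^m$ and possibly random thresholds $\{c_j\}_{j=1}^m$. The test outcomes are hidden, and selecting unit $j$ is an error if $Y_{n+j}\le c_j$. A selection set $\cR\subseteq\{1,\dots,m\}$ has false discovery rate
\begin{equation}\label{eq:fdr}
\fdr=\sum_{j=1}^m\EE\bigg[\frac{\ind\{j\in\cR,\ Y_{n+j}\le c_j\}}{1\vee|\cR|}\bigg].
\end{equation}
The main theorem of \citet{jin2023} says that their procedure \texttt{cfBH} keeps \eqref{eq:fdr} below any prescribed level. The procedure applies the Benjamini--Hochberg (BH) rule \citep{bh1995} to randomized conformal p-values. This paper gives a simpler proof of that theorem.

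\subsection{Why the known short proofs are not enough}

The original proof has three stages. It replaces one p-value by an unobservable oracle and checks that the BH output is unchanged on the relevant event. It then shows that the modified vector is positively regression dependent on a subset (PRDS), by reduction to a theorem of \citet{bates2023}. Last, it invokes the analysis of BH under PRDS by \citet{by2001}.

Shorter arguments are known for \emph{non-randomized} p-values. One reproduces the selection set from proxy p-values that are symmetric in the calibration scores and one test score. Another writes the selection set as a cutoff on the scores and applies optional stopping. Both descriptions fail for the randomized p-values in the main theorem, as Appendix~\ref{app:example} shows. Our proof covers both kinds of p-values and needs neither description.

\subsection{Related work}

The PRDS property of conformal p-values is due to \citet{bates2023}. Further proofs and extensions appear in \citet{marandon2024} and \citet[Chapter~10]{abb2024}. \citet{deng2026b} treat randomized p-values with ties under exchangeability, for a fixed set of nulls. They establish PRDS by a monotone coupling and finish with a telescoping sum; see also \citet{wang2022} for an elementary account of BH under PRDS. \citet[Theorem~6]{deng2026a} formulate the comparison with oracle p-values as a general result under a PRDS-type assumption.

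For non-randomized p-values, the proxy argument appears in \citet{marandon2024} and in the exchangeable extension of \citet{jin2023}. The martingale argument appears in \citet{mary2022} and \citet{rava2021}. Related formulations through e-values are in \citet{nair2025} and \citet{bai2026}.

We borrow three ideas. Conditioning on an unordered set of scores, and the resulting validity of the oracle p-value, are classical \citep{vovk2005}; the comparison with that oracle is from \citet{jin2023}. The observation that the other p-values increase with the rank of one test score underlies the PRDS proofs above. Finally, our last step adapts the proof of \citet[Lemma~3.2]{br2008}, which bounds $\EE[\ind\{P\le g(P)\}/g(P)]$ by one for a valid p-value $P$ and a positive nonincreasing function $g$. That paper also isolates the two properties of BH that we use.

In our setting the BH cutoff is not a function of the oracle p-value, even after conditioning, so their lemma does not apply as it stands. Our contribution is the direct comparison \eqref{eq:chain}, which deals with the oracle, the dependence and the random cutoff in one step.

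\section{Methodology}

\subsection{The selection procedure}

Let $V\colon\mathcal X\times\mathcal Y\to\RR$ be a fixed score. It is \emph{monotone} if $V(x,y)$ is nondecreasing in $y$ for each $x$. Write $V_i=V(X_i,Y_i)$ for $i\le n+m$ and $\hat V_{n+j}=V(X_{n+j},c_j)$ for $j\le m$. For $u\in[0,1]$, put
\[
h_u(a,b)=\ind\{a<b\}+u\,\ind\{a=b\},
\]
which is nonincreasing in $a$ and nondecreasing in $b$. The conformal p-values and their oracle versions are
\begin{equation}\label{eq:p}
p_j=\frac{U_j+\sum_{i=1}^n h_{U_j}(V_i,\hat V_{n+j})}{n+1},
\qquad
p_j^*=\frac{U_j+\sum_{i=1}^n h_{U_j}(V_i,V_{n+j})}{n+1},
\end{equation}
where $U_1,\dots,U_m$ are i.i.d.\ uniform on $[0,1]$, independent of the data and thresholds. At level $q$, \texttt{cfBH} returns
\[
\cR=\{j\colon p_j\le qk^*/m\},\qquad
k^*=\max\Big\{0\le k\le m\colon \textstyle\sum_{j=1}^m\ind\{p_j\le qk/m\}\ge k\Big\}.
\]
By definition $|\cR|\ge k^*$, so $k=|\cR|$ is also admissible in the maximum, and hence $|\cR|=k^*$. The \emph{cutoff} $T=q|\cR|/m$ therefore has two properties:
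\begin{equation}\label{eq:bh}
p_j\le T\ \text{ for all } j\in\cR,
\qquad
T\ \text{ is nonincreasing in each of } p_1,\dots,p_m.
\end{equation}
We use nothing else about BH.

\subsection{FDR control in finite samples}

Let $Z_i=(X_i,Y_i)$ and $\tilde Z_{n+j}=(X_{n+j},c_j)$.

\begin{theorem}[\citealp{jin2023}, Section 2.2]\label{thm:main}
Let $V$ be monotone and let $Z_1,\dots,Z_{n+m}$ be i.i.d. Assume that for each $j$, the variables $Z_1,\dots,Z_n$, $Z_{n+j}$ and $\tilde Z_{n+\ell}$, $\ell\ne j$, are mutually independent. Then \texttt{cfBH} has $\fdr\le q$ at every level $q\in(0,1)$.
\end{theorem}

The distributional assumptions enter only through the following immediate consequence: for each $j$,
\begin{equation}\label{eq:exch}
V_1,\dots,V_n,V_{n+j}\ \text{ are exchangeable given }\ (\hat V_{n+\ell})_{\ell\ne j}.
\end{equation}
Fix $j$. Let $B$ be the multiset of the $n+1$ scores $V_1,\dots,V_n,V_{n+j}$, and set
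\[
W=\big(B,\ (\hat V_{n+\ell},U_\ell)_{\ell\ne j}\big).
\]
A \emph{realization} $\omega$ is a value of the real vector listing all the $V_i$, $\hat V_{n+\ell}$ and $U_\ell\in[0,1]$. It determines $W$, the quantities in \eqref{eq:p}, and $T$. We need three elementary facts.

\begin{lemma}\label{lem:key}
(i) If $V_{n+j}\le\hat V_{n+j}$, then $p_j^*\le p_j$.
(ii) Under \eqref{eq:exch}, $\PP(p_j^*\le t\mid W)\le t$ for all $t\ge0$.
(iii) If two realizations $\omega,\omega'$ have the same $W$ and $p_j^*(\omega)<p_j^*(\omega')$, then $p_\ell(\omega)\le p_\ell(\omega')$ for all $\ell\ne j$.
\end{lemma}

The idea is to take two realizations with the same $W$ in which $j$ is wrongly selected. If the oracle p-value in the second exceeded the cutoff in the first, the second would have no smaller p-values and yet a larger cutoff, which \eqref{eq:bh} forbids. So the cutoff at any one such error bounds the oracle p-value at all of them, and by (ii) it bounds their total probability. The complete proof is in Appendices~\ref{app:lem} and~\ref{app:main}.

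\subsection{Extension to exchangeable scores and other selection rules}

The same proof gives a more general statement.

\begin{theorem}\label{thm:ext}
Let $V$ be monotone and assume \eqref{eq:exch} for each $j$. Define the p-values by \eqref{eq:p}, either with independent uniforms as above or with $U_1=\dots=U_m=1$. Let $\cR$ be any measurable function of $(p_1,\dots,p_m)$ for which $T=q|\cR|/m$ obeys \eqref{eq:bh}. Then $\fdr\le q$.
\end{theorem}

When $U_j=1$ and there are no ties, $p_j=(1+\sum_{i=1}^n\ind\{V_i<\hat V_{n+j}\})/(n+1)$. Theorem~\ref{thm:ext} thus contains the second FDR theorem of \citet[Section~2.3]{jin2023}, which they prove by a separate argument.

\section{Discussion}

The guarantee for conformal selection rests on a pointwise fact: whenever a unit is wrongly selected, the cutoff is at least the conditional probability of that error. Ties and randomization require no separate cases, and the bound for unit $j$ uses nothing about the distribution of its own threshold $c_j$.

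The argument does rely on equal calibration weights. For the weighted p-values used under covariate shift, changing which point plays the test role also changes the denominators of the other p-values, and the proof of Lemma~\ref{lem:key}(iii) breaks down. Indeed, \citet{lim2026} gives examples in which BH exceeds its level in that setting.

\appendix

\section{Connection to the proxy and martingale arguments}\label{app:example}

This example is for comparison only and is not used in the proofs. Take $n=1$, $m=3$, $q=0.9$ and $(U_1,U_2,U_3)=(0.1,0.9,0.2)$. The two realizations below have the same $W$ for $j=1$.
\[
\begin{array}{cc|c|c|c}
V_1&V_{n+1}&(\hat V_{n+1},\hat V_{n+2},\hat V_{n+3})&(p_1,p_2,p_3)&\cR\\\hline
2&0&(0.5,\ 1,\ -1)&(0.05,\ 0.45,\ 0.1)&\{1,2,3\}\\
0&2&(2.5,\ 1,\ -1)&(0.55,\ 0.95,\ 0.1)&\{1,3\}
\end{array}
\]
Unit $1$ is wrongly selected in both, but $|\cR|$ differs. Hence no proxy determined by $W$ reproduces the selection size on this event. In the second row, the unit with score $2.5$ is selected and the unit with score $1$ is not. Hence $\cR$ is not given by a cutoff on the scores either.

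\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:lem}

(i) This holds because $h_u(a,b)$ is nondecreasing in $b$.

\medskip\noindent
(ii) Write $S=V_{n+j}$ and let $F$ be the empirical distribution function of $B$. By \eqref{eq:p},
\[
p_j^*=F(S-)+U_j\,\{F(S)-F(S-)\}.
\]
As $v$ runs upward through the distinct values in $B$, the intervals $I_v=[F(v-),F(v)]$ tile $[0,1]$ from left to right, and $p_j^*\in I_S$. Given $W$, exchangeability makes $S$ a uniform draw from $B$, and $U_j$ is an independent uniform. So each interval is chosen with probability equal to its length, and $p_j^*$ is uniform within it. Thus $p_j^*$ is uniform on $[0,1]$ given $W$.

\medskip\noindent
(iii) Since the intervals are ordered, $p_j^*(\omega)<p_j^*(\omega')$ forces $S(\omega)\le S(\omega')$. For $\ell\ne j$,
\[
(n+1)\,p_\ell=\Big\{U_\ell+\sum_{v\in B}h_{U_\ell}(v,\hat V_{n+\ell})\Big\}-h_{U_\ell}(S,\hat V_{n+\ell}),
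\]
where the sum counts multiplicities. With $W$ fixed, the term in braces is constant, so $p_\ell$ is a nondecreasing function of $S$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $j$ and let $E=\{j\in\cR,\ V_{n+j}\le\hat V_{n+j}\}$. As $V$ is monotone, $E$ contains the event that $j$ is wrongly selected. The $j$-th term of \eqref{eq:fdr} is therefore at most $(q/m)\,\EE[\ind_E/T]$, where the ratio is zero off $E$. It suffices to show that $\EE[\ind_E/T\mid W]\le1$.

Condition on $W=w$. From now on, all realizations have this value of $W$, and $\PP,\EE$ refer to their regular conditional law. We claim that
\[
p_j^*(\omega')\le T(\omega)\qquad\text{for all }\omega,\omega'\in E.
\]
On $E$ we have $p_j^*\le p_j\le T$, by Lemma~\ref{lem:key}(i) and \eqref{eq:bh}. A pair violating the claim would thus satisfy
\begin{equation}\label{eq:chain}
p_j^*(\omega)\le p_j(\omega)\le T(\omega)\;<\;p_j^*(\omega')\le p_j(\omega')\le T(\omega').
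\end{equation}
Both $p_j$ and $p_j^*$ then increase strictly from $\omega$ to $\omega'$, so by Lemma~\ref{lem:key}(iii) none of $p_1,\dots,p_m$ decreases. By \eqref{eq:bh}, $T(\omega')\le T(\omega)$. This contradicts \eqref{eq:chain} and proves the claim.

For each fixed $\omega\in E$, the claim and Lemma~\ref{lem:key}(ii) give
\[
\PP(E)\le\PP\big(p_j^*\le T(\omega)\big)\le T(\omega).
\]
Hence $\EE[\ind_E/T]\le\EE[\ind_E]/\PP(E)=1$ if $\PP(E)>0$, and the expectation is zero otherwise. \qed

\subsection{Proof of Theorem~\ref{thm:ext}}

Appendix~\ref{app:main} uses only the monotonicity of $V$, the properties \eqref{eq:bh} and Lemma~\ref{lem:key}. Parts (i) and (iii) of the lemma hold for any values of the $U_\ell$ in $[0,1]$. Part (ii) was proved under \eqref{eq:exch} for uniform $U_\ell$. It remains true when all $U_\ell=1$, because $p_j^*$ then moves up to the right endpoint of $I_S$. \qed

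\end{document}
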